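\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\SRF}{\mathrm{SRF}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{\textbf{\large Exact Phase Retrieval and Super-Resolution\\ from the Edges of One Bit Coded Diffraction Patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one bit coded diffraction pattern records, at each frequency, which of two masked copies of a signal diffracts more light. The known guarantees for such data are approximate, and a better accuracy costs more masks. We ask whether finitely many one bit patterns determine the signal \emph{exactly} once the frequency is not confined to the DFT grid. They do, and we find how many are needed. For Gaussian masks and a spread signal of length $n$ there is a sharp threshold at $2(n-1)\SRF/(\pi\sigma)$ patterns, where $\SRF$ is the super-resolution factor and $\sigma$ is the radius of gyration of the signal. For a flat signal and a full aperture, three patterns suffice and two do not. For two dimensional images a single pattern suffices. With a polylogarithmic factor more patterns than the one dimensional threshold, a semidefinite program recovers the signal exactly, and on a detector oversampled by a factor $q$ its error is $1/q$ up to logarithms. None of these results uses knowledge of the point spread function or of the response curve of the detector.
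\end{abstract}

\section{Introduction}
\subsection{One Bit Phase Retrieval and the Price of Quantization}
In coded diffraction imaging a signal $x_0\in\CC^n$ is multiplied by known masks, and the Fourier intensities of the products are recorded \cite{CLS}. Mroueh \cite{M} proposed to use the masks in pairs, and to keep at each frequency only the sign of the difference of the two intensities. An increasing distortion does not change this sign. Neither does a blur common to the two exposures, as long as the frequency lies in its passband. He proved that a spectral estimator has squared error $\epsilon$ given $O(\SRF^2\epsilon^{-2}\log^3n)$ pairs, and he contrasted this approximate recovery with the exact recovery that unquantized data allow.

Finitely many bits cannot identify a point of a continuum. A diffraction pattern, however, is a function of a continuous frequency. For intensities this makes no difference, since $2n-1$ samples determine the rest. For signs it does: a one bit pattern is a black and white picture, and every refinement of the detector locates its edges more precisely. We address two questions.
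\textit{
\begin{enumerate}
\item Exact recovery: can finitely many one bit patterns determine $x_0$, and how many does it take through a given aperture?
\item Computation and stability: can $x_0$ be computed from them, and what is lost on a detector with finitely many pixels?
\end{enumerate}}

\noindent\textbf{Notations:} Coordinates are indexed by $j=0,\dots,n-1$, with $n\ge2$, and $\|x_0\|=1$. We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The projection on $x_0^\perp$ is $\Pi=I-x_0x_0^*$. The letters $c,C$ stand for positive absolute constants.

\subsection{Previous Work}
\noindent\textbf{Unquantized Patterns.} PhaseLift recovers a fixed signal exactly from $O(\log^4n)$ random masks \cite{CLS}. This was improved to $O(\log^2n)$ in \cite{GKK} and to $O(\log n)$ in \cite{HL}. In two dimensions, Fannjiang \cite{F} proved that two oversampled patterns with independent masks determine an image almost surely. These results use the values of the intensities on the whole band.

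\noindent\textbf{One Bit Phase Retrieval.} Pairwise comparisons were introduced for Gaussian sensing vectors in \cite{MR}. Related binary schemes are studied in \cite{DB,CF}. For thresholded magnitudes of independent real Gaussian measurements, Chen and Yuan \cite{CY} showed that the optimal error is $n$ divided by the number of bits, up to logarithms, and attained it efficiently. All of these guarantees are approximate.

\noindent\textbf{Zero Crossings.} The idea that signs on a continuum carry exact information is classical. Logan \cite{L} treated bandpass functions. Curtis, Lim and Oppenheim \cite{CLO} showed that most images are determined by the sign of the real part of their Fourier transform, and we borrow their use of irreducibility in two dimensions. Sparse signals are reconstructed from zero crossings in \cite{BB}. In these works the thresholded quantity is linear in the signal. Here it is quadratic, and no phase is observed.

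\subsection{This Paper: The Edges of a One Bit Pattern}
Let $w_i^1,w_i^2\sim\mathcal{CN}(0,I_n)$, $i=1,\dots,r$, be independent masks. For an integer $1\le m\le n$, the passband and the super-resolution factor are
\[
\Omega=[-\pi m/n,\pi m/n],\qquad \SRF=n/m .
\]
In \cite{M}, $m=2f_c+1$ for a cut-off frequency $f_c$. Define vectors $a_i^s(t)$ and matrices $M_i(t)$ by
\[
a_i^s(t)^*x=\sum_jw^s_{i,j}x_je^{-\ii jt},\qquad M_i(t)=a_i^1(t)a_i^1(t)^*-a_i^2(t)a_i^2(t)^* .
\]
The detector reads $b_i^s(t)=\theta_{i,t}(|H_i(t)|^2|a_i^s(t)^*x_0|^2)$. The transfer functions $H_i$ are unknown and do not vanish on $\Omega$. The distortions $\theta_{i,t}$ are unknown and strictly increasing. With $\sign(0)=1$, the one bit patterns are
\begin{equation}\label{eq:model}
y_i(t)=\sign\big(b_i^1(t)-b_i^2(t)\big)=\sign P_i(t),\qquad P_i(t)=x_0^*M_i(t)x_0,\qquad t\in\Omega .
\end{equation}

\begin{definition}[Edges and Exact Recovery]
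An \emph{edge} of $y_i$ is an interior point of $\Omega$ at which $y_i$ is discontinuous. We write $N$ for the total number of edges of $y_1,\dots,y_r$. The patterns \emph{determine} $x_0$ if every $x\in\CC^n$ producing the same patterns is a scalar multiple of $x_0$.
\end{definition}

If $t$ is an edge of $y_i$, then by continuity every $x$ producing the same patterns satisfies the exact equation
\begin{equation}\label{eq:edge}
x^*M_i(t)x=0 .
\end{equation}
A signal has $2n-2$ real parameters up to scale and phase, which suggests counting these equations. The usual genericity arguments of phase retrieval \cite{BCE} do not justify this count. A single pair of masks supplies up to $2n-2$ equations, and their frequencies are themselves functions of the masks and of the unknown.

\section{Main Results}
Our first theorem shows that the count is nevertheless correct.

\begin{theorem}[Edges Determine the Signal]\label{th:edges}
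Let $x_0$ have no zero entry. Almost surely, the patterns determine $x_0$ if $N>2n-2$, and they do not determine $x_0$ if $N<2n-2$.
\end{theorem}

Being an almost sure statement, this holds for every law of the masks that has a density. For Gaussian masks the number of edges is governed by the radius of gyration $\sigma$ of the signal. Let
\[
\bar\jmath=\sum_jj|x_{0,j}|^2,\qquad \sigma^2=\sum_j(j-\bar\jmath)^2|x_{0,j}|^2,\qquad
\mu=\frac{\pi\sigma}{\SRF},\qquad r^*=\frac{2n-2}{\mu}.
\]
Since $\sigma\le(n-1)/2$, we always have $r^*\ge\SRF$.

\begin{theorem}[Sharp Threshold for Exact Recovery]\label{th:threshold}
Let $x_0$ have no zero entry, let $\kappa=n\|x_0\|_\infty/\sigma$, and let $0<\delta<1$. Each pattern has exactly $\mu$ edges on average. With probability at least $1-C\kappa^{4/5}/\delta$:
\begin{enumerate}
\item if $r\ge(1+\delta)r^*$, the patterns determine $x_0$;
\item if $r\le(1-\delta)r^*$, they do not.
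\end{enumerate}
\end{theorem}

If $|x_{0,j}|=n^{-1/2}$ for all $j$, then $\sigma^2=(n^2-1)/12$ and $\kappa\le4/\sqrt n$. This gives the following.

\begin{corollary}[Flat Signals]\label{cor:flat}
For a flat signal,
\[
r^*=\frac{4\sqrt3}{\pi}\sqrt{\frac{n-1}{n+1}}\;\SRF,\qquad \frac{4\sqrt3}{\pi}=2.205\ldots
\]
In particular, for $\SRF=1$ and with probability $1-O(n^{-2/5})$, three one bit patterns determine $x_0$ and two do not.
\end{corollary}

For images we take $j\in\{0,\dots,d_1\}\times\{0,\dots,d_2\}$ with $d_1,d_2\ge1$, so that $n=(d_1+1)(d_2+1)$, and we read $jt$ as a dot product. Edges now form curves, and the threshold disappears.

\begin{theorem}[One Pattern Determines an Image]\label{th:image}
Let $x_0$ be an image with no zero entry, and let $\Omega$ be any connected open subset of the frequency torus. Almost surely, if $y_1$ takes each of its two values on a set of positive area, then $y_1$ alone determines $x_0$. If $\Omega$ contains $m\ge1$ points of the DFT grid, this happens with probability at least $1-\frac nm\|x_0\|_\infty^2$.
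\end{theorem}

For a flat image the probability is at least $1-1/m$, however large $n/m$ is.

We return to one dimension and to the second question. For an integer $q\ge1$, cut $\Omega$ into $qm$ \emph{cells} of width $\Delta=2\pi/(qn)$, and suppose that the patterns are read only at the endpoints of the cells. Let $G$ be the set of the $m$ left endpoints for $q=1$, and let $r_0=\lceil r/2\rceil$. Form the spectral matrix of \cite{M} from the first $r_0$ pairs,
\[
\hat C=\frac1{r_0m}\sum_{i\le r_0}\sum_{t\in G}y_i(t)M_i(t),
\]
and constrain its eigenvalue problem by the observed sign changes:
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\text{maximize }\Tr(\hat CX)\quad\text{subject to}\quad X\succeq0,\quad\Tr X=1,\\
&y_i(t)\Tr(M_i(t)X)\ge0\ \text{ at both ends of each cell whose ends have different signs } y_i .
\end{aligned}
\end{equation}
For $q=\infty$ the second line is replaced by $\Tr(M_i(t)X)=0$ at every edge $t$ of $y_i$. The second line contains at most $4nr$ constraints, whatever $q$ is.

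\begin{theorem}[Exact and Stable Convex Recovery]\label{th:sdp}
Let $x_0$ be any unit vector with $\sigma>0$, let $L=\log(nr)$, and assume $r\ge Cr^*L^6$. With probability at least $1-O((nr)^{-2})$, for every $q\in\mathbb N\cup\{\infty\}$, every solution $\hat X$ of \eqref{eq:sdp} satisfies
\[
\|\hat X-x_0x_0^*\|_F\le CL^8/q .
\]
In particular $\hat X=x_0x_0^*$ when $q=\infty$.
\end{theorem}

\subsection{Discussion and Perspectives}
\subsubsection{Discussion}
Suppose $\sigma\ge cn$. To reach error $\eta$, the bound of \cite{M} asks for $\SRF^2\eta^{-4}\log^3n$ pairs of masks. Theorem \ref{th:sdp} asks for $O(\SRF\log^6n)$ pairs for all $\eta$ at once, and pays for accuracy in pixels. The number of bits read is then about $rqm=O(nq\log^6n)$. Up to logarithms, the error is therefore $n$ divided by the number of bits. This is the rate obtained in \cite{CY} for independent Gaussian measurements, here with band limited Fourier measurements and a fixed set of masks.

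For images without zero entries, Theorem \ref{th:image} strengthens the two-mask theorem of \cite{F} in the case of masks with a density. The same two exposures suffice when one only knows which is brighter, and only on a part of the band.

The threshold also suggests a design rule. Multiplying all masks by a profile amounts to multiplying $x_0$ by it. For a flat signal of even length, the profile $j-(n-1)/2$ raises $\sigma/n$ to about $\sqrt{3/20}$ and lowers $r^*$ to about $1.64\,\SRF$. Two such patterns then suffice at full aperture.

\subsubsection{Perspectives}
\noindent\textbf{Computation at the Threshold.} Theorems \ref{th:edges}--\ref{th:image} concern uniqueness only. We do not know an efficient algorithm for three patterns. Theorem \ref{th:image} relies on algebraic continuation, and we claim no stability for it.

\noindent\textbf{Noise and Uniformity.} Our results are for a fixed signal and for correct comparisons. Stochastic noise before quantization, which the estimator of \cite{M} tolerates, moves the edges and is not covered here.

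\subsection{Roadmap}
Section \ref{sec:count} counts the edges. Section \ref{sec:unique} treats uniqueness, and Section \ref{sec:alg} analyzes \eqref{eq:sdp}. Each theorem is deduced there from lemmas and propositions that are proved in Section \ref{sec:proofs}.

\section{Counting Edges: Expectation and Concentration}\label{sec:count}
For fixed $t$, $P_i(t)$ is a difference of two independent standard exponential variables, so it has the bounded density $\frac12e^{-|u|}$. Bulinskaya's lemma \cite{AW} states that a $C^1$ process on an interval whose marginal densities are uniformly bounded almost surely has no double zero. Hence, almost surely, the zeros of $P_i$ are simple and avoid the endpoints of all cells for all $q$. Its zeros in $\Omega$ are then exactly the edges of $y_i$, and there are at most $2n-2$ of them. We work on this event whenever the signal is one dimensional.

We use two Gaussian facts. The first is a phaseless analogue of the arccosine law. The second is a standard consequence of the Wiener chaos expansion.

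\begin{lemma}\label{lem:flip}
Let $M=aa^*-bb^*$ with $a,b\sim\mathcal{CN}(0,I_n)$ independent. For unit vectors $x,x'$, the signs of $x^*Mx$ and $x'^*Mx'$ differ with probability $\frac12\sqrt{1-|x^*x'|^2}$.
\end{lemma}

\begin{lemma}\label{lem:var}
Let $g$ be a standard Gaussian vector, let $\Pi_k$ be orthogonal projections, and let $f_k$ be a square integrable function of $\Pi_kg$. Then $\Var\sum_kf_k\le\|\sum_k\Pi_k\|\sum_k\Var f_k$.
\end{lemma}

\begin{proposition}[Number of Edges]\label{pr:count}
If $\sigma>0$ then $\E N=r\mu$. If moreover $\kappa\le1$, then
\[
\E|N-r\mu|\le C\kappa^{4/5}\max(r\mu,n).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
We may assume $\kappa\le1$. In both cases $|r\mu-(2n-2)|\ge\frac\delta2\max(r\mu,n)$. By Proposition \ref{pr:count} and Markov's inequality, with the stated probability $N$ lies strictly on the same side of $2n-2$ as $r\mu$. Apply Theorem \ref{th:edges}.
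\end{proof}

\section{From Edges to Uniqueness}\label{sec:unique}
\subsection{Formal Masks}
We treat a vector and its conjugate as independent variables. Let $d=n-1$, and let $\mathcal P$ be the space of polynomials of degree at most $d$. For $A=\sum_jA_jz^j$ and $u\in\CC^n$, put $A^u=\sum_jA_ju_jz^j$. A \emph{formal pair} is $\omega=(A,B,\tilde A,\tilde B)\in\mathcal P^4$, and we set
\[
p_\omega^{u,v}=A^u\tilde A^v-B^u\tilde B^v,\qquad p_\omega=A\tilde A-B\tilde B .
\]
We regard $(u,v)$ as a point of $\PP^{n-1}\times\PP^{n-1}$. We write $o$ for the point at which $u$ and $v$ are constant vectors.

An actual pair of masks gives a formal pair as follows. The polynomials $A,B$ have coefficients $w^1\odot x_0$ and $w^2\odot x_0$, while $\tilde A_j=\bar A_{d-j}$ and $\tilde B_j=\bar B_{d-j}$. Then
\begin{equation}\label{eq:formal}
p_\omega^{u,v}(z)=z^d\,x^*M(t)x\qquad\text{for }x=u\odot x_0,\quad v_j=\bar u_{d-j},\quad z=e^{-\ii t}.
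\end{equation}
If $x_0$ has no zero entry, then $(A,B)$ has a density. A nonzero polynomial in the coefficients of $A,B$ and their conjugates vanishes only on a null set. Hence \emph{the actual masks almost surely avoid any given proper algebraic subset of $(\mathcal P^4)^r$}. All of this applies to images, with $d=(d_1,d_2)$ and $z=(z_1,z_2)$.

The benefit is that we may test a property on formal pairs that no masks produce, such as those with $\tilde B=0$ and $B\neq0$. One example is enough, by the next lemma.

\begin{lemma}\label{lem:one}
Consider finitely many bihomogeneous equations on $\PP^{n-1}\times\PP^{n-1}$ that all vanish at $o$, and whose coefficients are regular functions on an irreducible variety $\mathcal V$. Suppose that at one point of $\mathcal V$ the only solution is $o$, and the differentials at $o$ have rank $2n-2$. Then $o$ is the only solution outside a proper Zariski closed subset of $\mathcal V$.
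\end{lemma}

\subsection{One Dimensional Signals}
\begin{proposition}\label{pr:roots}
The following holds for $(\omega_1,\dots,\omega_r)$ outside a proper algebraic subset of $(\mathcal P^4)^r$. For each $i$, mark any $N_i\le2d$ distinct roots $z_{ik}$ of $p_{\omega_i}$, and consider the equations $p_{\omega_i}^{u,v}(z_{ik})=0$.
\begin{enumerate}
\item If $\sum N_i\le2d$, their differentials at $o$ are linearly independent.
\item If $\sum N_i=2d+1$, their only solution is $o$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:edges}]
If $N>2d$, mark $2d+1$ edges. By \eqref{eq:edge}, \eqref{eq:formal} and part 2, any $x=u\odot x_0$ with the same patterns has $u$ constant.

If $N<2d$, mark all edges. The differentials at $x_0$ of the $N$ real functions in \eqref{eq:edge} are independent over $\mathbb R$. Indeed, a complex linear form in $(u,v)$ that vanishes whenever $v_j=\bar u_{d-j}$ for all $j$ is zero, so a dependency would contradict part 1. The solutions of \eqref{eq:edge} near $x_0$ thus form a real manifold of dimension $2n-N\ge3$. It has points outside $\CC x_0$ arbitrarily close to $x_0$. For such a point $x$, the function $x^*M_i(t)x$ is $C^1$-close to $P_i$ and vanishes at the zeros of $P_i$ in $\Omega$. These zeros are simple and interior, so the two functions have the same sign throughout $\Omega$.
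\end{proof}

\subsection{Images}
\begin{proposition}\label{pr:image}
In two variables, for $\omega$ outside a proper algebraic subset of $\mathcal P^4$, the polynomial $p_\omega$ is irreducible of bidegree $(2d_1,2d_2)$, and $p_\omega^{u,v}\in\CC p_\omega$ only for $(u,v)=o$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:image}]
A finite set does not disconnect $\Omega$. So if both values of $y_1$ occupy positive area, there are infinitely many edges. If $x=u\odot x_0\ne0$ has the same pattern, then $p_\omega^{u,v}$ and $p_\omega$ have infinitely many common zeros. By B\'ezout's theorem and irreducibility, $p_\omega$ divides $p_\omega^{u,v}$. Comparing bidegrees gives $p_\omega^{u,v}\in\CC p_\omega$, so $u$ is constant.

Let $D_t=\Diag(e^{-\ii jt})$. The sign $y_1(t)$ has mean zero, and depends only on the projections of $a_1^1(0),a_1^2(0)$ on $D_tx_0$. Over the whole DFT grid these projections sum to $n\Diag(|x_{0,j}|^2)$. By Lemma \ref{lem:var}, the sum of $y_1$ over the $m$ grid points in $\Omega$ has variance at most $nm\|x_0\|_\infty^2$. By Chebyshev's inequality these $m$ signs are all equal with probability at most $\frac nm\|x_0\|_\infty^2$. Otherwise both values occupy positive area, since $P_1$ is almost surely nonzero on the grid.
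\end{proof}

\section{Algorithms: Recovery by Semidefinite Programming}\label{sec:alg}
In this section $r\ge Cr^*L^6$ with $C$ large. Thus $r\mu\ge CnL^6$, and $L$ is larger than any constant we need. ``With high probability'' means with probability $1-O((nr)^{-5})$.

Define a unit vector $e\perp x_0$ and real linear forms $\ell_{it}$ on $x_0^\perp$ by
\[
e_j=-\ii(j-\bar\jmath)x_{0,j}/\sigma,\qquad \ell_{it}(h)=\re\,h^*M_i(t)x_0 .
\]
Since $\frac{d}{dt}a_i^s(t)^*x_0=\sigma a_i^s(t)^*e-\ii\bar\jmath\,a_i^s(t)^*x_0$, we have $P_i'(t)=2\sigma\ell_{it}(e)$. Call an edge $t$ of $y_i$ \emph{steep} if $|\ell_{it}(e)|\ge1$. Let $Z_i$ be the set of steep edges of $y_i$, and put
\[
Z=\{(i,t):t\in Z_i\},\qquad S_i=\sum_{t\in Z_i}\sum_{s=1,2}a_i^s(t)a_i^s(t)^* .
\]
Steep edges appear only in the analysis.

\subsection{Steep Edges Are Separated}
By Bernstein's inequality for trigonometric polynomials, $\sup_t|a_i^s(t)^*v|$ is at most twice the maximum over $8n$ equispaced points. For a fixed unit vector $v$ this gives
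\begin{equation}\label{eq:sup}
\Pr\Big(\sup_t|a_i^s(t)^*v|^2>u\Big)\le8ne^{-u/4}.
\end{equation}
Call pair $i$ \emph{regular} if $\|w_i^s\|_\infty^2$, $\sup_t|a_i^s(t)^*x_0|^2$ and $\sup_t|a_i^s(t)^*e|^2$ are at most $C_0L$ for $s=1,2$. We fix $C_0$ so that each of these conditions fails with probability at most $(nr)^{-20}$.

For a regular pair $|P_i'|\le4C_0\sigma L$, and hence $|P_i''|\le4C_0n\sigma L$ by Bernstein's inequality again. At a steep edge $|P_i'|\ge2\sigma$. Therefore
\begin{equation}\label{eq:mono}
P_i\text{ is strictly monotone within distance }\gamma=(4C_0nL)^{-1}\text{ of each steep edge.}
\end{equation}
In particular $Z_i$ is $\gamma$-separated modulo $2\pi$. The large sieve inequality \cite{MV} states that for any such set of points $t$,
\begin{equation}\label{eq:sieve}
\sum_t\Big|\sum_jv_je^{-\ii jt}\Big|^2\le(n+2\pi/\gamma)\|v\|^2 .
\end{equation}
So $\|S_i\|\le CnL^2$ for a regular pair. We also need a bound that holds for all separated sets at once.

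\begin{lemma}\label{lem:sep}
With high probability, for all $h\in\CC^n$ and all sets $T$ of pairs $(i,t)$ whose frequencies are $\gamma$-separated modulo $2\pi$ for each $i$,
\[
\sum_{(i,t)\in T}\sum_s|a_i^s(t)^*h|^2\le C\,(|T|L^2+nL^3)\,\|h\|^2 .
\]
\end{lemma}

\subsection{Isotropy in Expectation and a Dual Certificate}
The edges are selected by the signal, so the sensing vectors at the edges are not Gaussian. The bias affects only the directions $x_0$ and $e$, and it leaves the following structure.

\begin{lemma}\label{lem:mean}
There is a real linear symmetric operator $\Sigma$ on $x_0^\perp$, with $cI\preceq\Sigma\preceq CI$, such that for all $h\perp x_0$,
\[
\E\sum_{t\in Z_i}\ell_{it}(h)M_i(t)=\mu\big((\Sigma h)x_0^*+x_0(\Sigma h)^*\big).
\]
In particular $\E\sum_{t\in Z_i}\ell_{it}(h)^2\ge c\mu\|h\|^2$. Moreover $\E S_i\preceq C\mu I$.
\end{lemma}

\begin{proposition}\label{pr:cert}
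With high probability all pairs are regular, $|Z|\le2r\mu$, and the following hold.
\begin{enumerate}
\item For all $h\perp x_0$, $\ \sum_Z|\ell_{it}(h)|\ge c\,r\mu L^{-3/2}\|h\|$.
\item There is $Y=\sum_Zc_{it}M_i(t)$, with real coefficients $|c_{it}|\le CL^2/(r\mu)$, such that $W=\hat C-Y$ satisfies $\|W-x_0x_0^*\|\le\frac14$ and $\|\Pi Wx_0\|\le2^{-L}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:sdp}]
We work on the events of Lemma \ref{lem:sep} and Proposition \ref{pr:cert}. Applying the lemma to translates of $Z$ gives
\begin{equation}\label{eq:shift}
\sum_Z\sum_s|a_i^s(t+u)^*v|^2\le Cr\mu L^2\|v\|^2\qquad\text{for all }u\in\mathbb R,\ v\in\CC^n.
\end{equation}
If $\Delta>\gamma$ then $q\le CL$ and the claim is trivial, so assume $\Delta\le\gamma$. Put $Q_i(t)=\Tr(M_i(t)\hat X)$. We first show that
\begin{equation}\label{eq:res}
\sum_Z|Q_i(t)|\le Cr\mu L^2/q .
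\end{equation}
For $q=\infty$ the left side is zero. For finite $q$, \eqref{eq:mono} shows that each steep edge lies in a cell whose ends have different signs. The constraints force $Q_i$ to vanish in that cell, so $|Q_i(t)|\le\int_{-\Delta}^\Delta|Q_i'(t+u)|\,du$. With $J=\Diag(j)$ we have
\[
\Big|\frac d{dt}v^*M_i(t)v\Big|\le2\sum_s|a_i^s(t)^*v|\,|a_i^s(t)^*Jv| .
\]
Write $\hat X$ as a convex combination of matrices $vv^*$ with $\|v\|=1$. The Cauchy--Schwarz inequality and \eqref{eq:shift} give $\sum_Z|Q_i'(t+u)|\le Cnr\mu L^2$, which proves \eqref{eq:res}.

Now decompose
\[
\hat X=(1-\tau)x_0x_0^*+hx_0^*+x_0h^*+X_\perp,\qquad h\perp x_0,\quad X_\perp=\Pi\hat X\Pi\succeq0,\quad \tau=\Tr X_\perp .
\]
At an edge, $Q_i(t)=2\ell_{it}(h)+\Tr(M_i(t)X_\perp)$. Summing absolute values over $Z$, and using part 1, \eqref{eq:res} and \eqref{eq:shift}, we get
\begin{equation}\label{eq:h}
\|h\|\le CL^{7/2}(1/q+\tau).
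\end{equation}
The matrix $x_0x_0^*$ is feasible, and $x_0^*Yx_0=0$. By optimality, part 2 and \eqref{eq:res},
\[
0\le\Tr\big(W(\hat X-x_0x_0^*)\big)+\sum_Zc_{it}Q_i(t)\le-\tfrac34\tau+\tfrac14\tau+2^{1-L}\|h\|+CL^4/q .
\]
Insert \eqref{eq:h}. Since $2^{-L}L^{7/2}$ is small, we obtain $\tau\le CL^4/q$, and then $\|h\|\le CL^{15/2}/q$. Finally $\|\hat X-x_0x_0^*\|_F\le2\tau+2\|h\|$.
\end{proof}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Lemma \ref{lem:flip}]
Restricting to a plane that contains $x$ and $x'$, we may take $n=2$. Expand $M=m_0I+\vec m\cdot\vec\varsigma$ in the Pauli matrices $\vec\varsigma$. Then $x^*Mx=m_0+\vec m\cdot p$ and $x'^*Mx'=m_0+\vec m\cdot p'$, where $p,p'\in\mathbb R^3$ are unit vectors with $\|p-p'\|=2\sqrt{1-|x^*x'|^2}$. By unitary invariance, $\vec m/\|\vec m\|$ is uniform on the sphere and independent of $(m_0,\|\vec m\|)$.

Write the Gram matrix of $(a,b)$ as $\nu_0I+\vec\nu\cdot\vec\varsigma$. It is a $2\times2$ complex Wishart matrix with two degrees of freedom, so its density is proportional to $e^{-2\nu_0}$ on $\{\|\vec\nu\|\le\nu_0\}$. We have $m_0=(\|a\|^2-\|b\|^2)/2=\nu_3$. Also $\det M$ is minus the Gram determinant, which gives $\|\vec m\|^2=\nu_0^2-\nu_1^2-\nu_2^2$. Given $\nu_0,\nu_1,\nu_2$, the ratio $m_0/\|\vec m\|$ is therefore uniform on $[-1,1]$.

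The signs differ when $-m_0$ lies between $\vec m\cdot p$ and $\vec m\cdot p'$. This has probability
\[
\tfrac12\,\E\frac{|\vec m\cdot(p-p')|}{\|\vec m\|}=\tfrac14\|p-p'\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Identify the Wiener chaos of order $p\ge1$ with symmetric $p$-tensors. The component $f_{k,p}$ of $f_k$ lies in the range of $\Pi_k^{\otimes p}$, and $\Pi_k^{\otimes p}\preceq\Pi_k\otimes I$. For $F=\sum_kf_{k,p}$,
\[
\|F\|^2=\sum_k\langle f_{k,p},\Pi_k^{\otimes p}F\rangle\le\Big(\sum_k\|f_{k,p}\|^2\Big)^{1/2}\Big\|\sum_k\Pi_k\Big\|^{1/2}\|F\| .
\]
Divide by $\|F\|$, square, and sum over $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:count}]
Let $q\ge3$, and let $N_q\le N$ be the number of cells whose ends have different signs, summed over all patterns. Put $D_t=\Diag(e^{-\ii jt})$ and $\rho=x_0^*D_\Delta x_0$. Then
\[
1-|\rho|^2=\sum_{j,k}|x_{0,j}|^2|x_{0,k}|^2\big(1-\cos((j-k)\Delta)\big).
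\]
Since $\frac{u^2}2(1-\frac{u^2}{12})\le1-\cos u\le\frac{u^2}2$, this lies between $(1-4/q^2)\sigma^2\Delta^2$ and $\sigma^2\Delta^2$. We have $P_i(t)=(D_tx_0)^*M_i(0)D_tx_0$ and $qm\sigma\Delta/2=\mu$. So Lemma \ref{lem:flip} gives
\[
(1-4/q^2)\,r\mu\le\E N_q\le r\mu .
\]
As $q\to\infty$, $N_q\to N$ almost surely and boundedly. Hence $\E N=r\mu$.

Let $\Pi_0$ be the projection on the span of $x_0$ and $D_\Delta x_0$. Since $|e^{-\ii j\Delta}-\rho|\le n\Delta$,
\[
(\Pi_0)_{jj}=|x_{0,j}|^2\Big(1+\frac{|e^{-\ii j\Delta}-\rho|^2}{1-|\rho|^2}\Big)\le\|x_0\|_\infty^2\Big(1+\frac{2n^2}{\sigma^2}\Big)\le3\kappa^2 .
\]
The signs at the ends of the cell $[t,t+\Delta]$ depend only on $D_t\Pi_0D_t^*a_i^s(0)$, $s=1,2$. Over a full period of $qn$ cells, these projections sum to $qn\Diag((\Pi_0)_{jj})$. Lemma \ref{lem:var} and the independence of the patterns give $\Var N_q\le3qn\kappa^2r\mu$. Therefore
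\[
\E|N-r\mu|\le8r\mu/q^2+\kappa\sqrt{3qn\,r\mu}.
\]
Take $q=\lceil3\kappa^{-2/5}\rceil$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Choose $2n-2$ equations with independent differentials at the given parameter. By the inverse function theorem there is a neighborhood of $o$ in which $o$ is the only solution for all nearby parameters. By compactness, nearby parameters have no solution outside this neighborhood either. So the set of parameters having a solution other than $o$ misses a nonempty Euclidean open set. This set is constructible, by Chevalley's theorem. If it were Zariski dense, it would contain a nonempty Zariski open set, and it would then be Euclidean dense. Its Zariski closure is therefore proper.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:roots}]
There are finitely many choices of $(N_i)$, so we fix one. Let $\mathcal V$ be the set of $((\omega_i),(z_{ik}))$ such that, for each $i$, the polynomials $A_i,B_i$ have nonzero resultant as binary forms of degree $d$, and the $z_{ik}$ are distinct roots of $p_{\omega_i}$.

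For such $A,B$, the linear map $(\tilde A,\tilde B)\mapsto A\tilde A-B\tilde B$ has kernel $\CC(B,A)$. By counting dimensions, it is onto the polynomials of degree at most $2d$. Vanishing at $N_i$ distinct points thus imposes $N_i$ independent linear conditions on $(\tilde A_i,\tilde B_i)$. Hence $\mathcal V$ is a vector bundle over a Zariski open subset of an affine space. It is irreducible, of dimension $4nr$.

A proper closed subset of $\mathcal V$ has smaller dimension, so it projects into a proper algebraic subset of $(\mathcal P^4)^r$. It is therefore enough to prove each claim on a nonempty Zariski open subset of $\mathcal V$. Our examples have $B_i=1$, $\tilde B_i=0$ and $\deg A_i=d$, so that the resultants are nonzero. The equations then factor as
\[
\alpha_{ik}(u)\,\beta_{ik}(v)=0,\qquad \alpha_{ik}(u)=A_i^u(z_{ik}),\quad\beta_{ik}(v)=\tilde A_i^v(z_{ik}).
\]
Let $U(z)=1+z+\dots+z^d$.

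\noindent\textbf{Part 1.} Independence is a Zariski open condition, so one example suffices. Take $A_i=U(z)$ and $\tilde A_i=U(2z)$ for all $i$, and let all the $z_{ik}$ be different roots of $U(z)U(2z)$. Up to nonzero factors, the differentials at $o$ are $u\mapsto\sum_ju_jz^j$ for at most $d$ distinct values of $z$, and $v\mapsto\sum_jv_j(2z)^j$ for at most $d$ others. They are independent, by the Vandermonde determinant.

\noindent\textbf{Part 2.} Let $K$ be the set of the $2d+1$ indices $(i,k)$. Since $N_i\le2d$, we can choose $R\subset K$ of size $d+1$ that meets at least two patterns. Consider all choices of nodes $z_{ik}$, distinct within each pattern, and of $A_i,\tilde A_i\in\mathcal P$, such that
\[
A_i(z_{ik})=0\ \text{ for }(i,k)\in R,\qquad \tilde A_i(z_{ik})=0\ \text{ for }(i,k)\notin R .
\]
These choices again form a vector bundle over an irreducible base. Each of the following finitely many conditions is Zariski open on it, and we check that each can be met.
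\begin{itemize}
\item[(a)] \emph{$\deg A_i=d$ for all $i$.} This is possible because each pattern has at most $d$ indices in $R$.
\item[(b)] \emph{Any $d+1$ of the forms $\beta_{ik}$ are independent.} Take all $\tilde A_i=U$ and all nodes distinct, the $d$ nodes outside $R$ being the roots of $U$.
\item[(c)] \emph{For a given $T\subset K$ with $|T|=d+1$ and $T\ne R$, the forms $\alpha_{ik}$, $(i,k)\in T$, are independent.} Take all $A_i=U$ and pick $\iota\in R\setminus T$. Assign the $d$ roots of $U$ bijectively to $R\setminus\{\iota\}$. Give $\iota$ the node of an index of $R$ that belongs to another pattern. Give the indices outside $R$ distinct new nodes. The nodes are then distinct within each pattern and within $T$, so the Vandermonde determinant applies.
\end{itemize}
By irreducibility some choice meets all these conditions. It defines a point of $\mathcal V$.

Let $(u,v)$ be a solution at this point. By (b), at most $d$ of the $\beta_{ik}(v)$ vanish, so at least $d+1$ of the $\alpha_{ik}(u)$ do. By (c), the latter are exactly those indexed by $R$. Hence the vanishing $\beta_{ik}(v)$ are exactly the $d$ indexed by $K\setminus R$. By (b) and (c), the forms $\beta_{ik}$ on $K\setminus R$ have rank $d$, and so do the forms $\alpha_{ik}$ on $R$. Thus $u$ and $v$ are unique up to scale, and $(u,v)=o$.

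At $o$ exactly one factor of each equation vanishes. The differentials are therefore nonzero multiples of these same forms, and they have rank $2d$. Lemma \ref{lem:one} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:image}]
The reducible bihomogeneous forms of a given bidegree make up a Zariski closed set. For $e_1,e_2\ge1$, the polynomial $(z_1^{e_1}+1)z_2^{e_2}-(z_1^{e_1}-1)$ is irreducible, by Eisenstein's criterion at $z_1-1$. For $(e_1,e_2)=(2d_1,2d_2)$ it is of the form $p_\omega$, as one sees by factoring each of its two terms. This proves the first claim.

Taking $(e_1,e_2)=(d_1,d_2)$ shows that a generic $A\in\mathcal P$ is irreducible. Fix such an $A$ with no zero coefficient. Choose two different zeros $\zeta$ and $\lambda\odot\zeta$ of $A$ with nonzero coordinates, and put $\tilde A(z)=A(\lambda\odot z)$. Then $\tilde A$ is irreducible, is not proportional to $A$, and vanishes at $\zeta$. Choose an index $k$ with $\lambda^k\ne1$, and take $B=\varepsilon z^k$, $\tilde B=1$. We apply Lemma \ref{lem:one}, with $\mathcal V=\mathcal P^4$, to the $2\times2$ minors expressing that $p_\omega^{u,v}$ and $p_\omega$ are proportional. It remains to check its hypothesis for some $\varepsilon$.

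For $\varepsilon=0$ the condition is $A^u\tilde A^v\in\CC A\tilde A$. By unique factorization there are two solutions: $o$, and the point $o'=((\lambda^j)_j,(\lambda^{-j})_j)$ that exchanges the two factors. The rank at $o$ is $2n-2$, because $A^{\dot u}\tilde A+A\tilde A^{\dot v}\in\CC A\tilde A$ forces $A\mid A^{\dot u}$ and $\tilde A\mid\tilde A^{\dot v}$. This rank persists for small $\varepsilon$. So if the hypothesis failed for all small $\varepsilon\ne0$, there would be solutions converging to $o'$ as $\varepsilon\to0$.

Scale these solutions so that $u_0=1$ and $p_\omega^{u,v}=p_\omega$. Write $A^u=\tilde A+\phi$ and $\tilde A^v=A+\psi$, where $\phi(0)=0$ and $\phi,\psi\to0$. Then
\[
\phi A+\psi\tilde A+\phi\psi=\varepsilon(u_kv_0-1)z^k .
\]
The map $(\phi,\psi)\mapsto\phi A+\psi\tilde A$ is injective on $\{\phi(0)=0\}$, so $\phi,\psi=O(\varepsilon)$. Evaluating at $\zeta$ gives $\varepsilon(u_kv_0-1)\zeta^k=O(\varepsilon^2)$. This contradicts $u_kv_0\to\lambda^k\ne1$.
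\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
An admissible set has at most $CnrL$ elements. For an integer $1\le\nu\le CnrL$, let $\Phi_\nu(h)^2$ be the supremum of the left side over admissible $T$ with $|T|\le\nu$. Then $\Phi_\nu$ is a seminorm in $h$. For a fixed unit vector $h$, \eqref{eq:sup} gives $\E\Phi_\nu(h)\le C\sqrt{\nu L}$. By \eqref{eq:sieve}, $\Phi_\nu(h)$ is a Lipschitz function of the masks, with constant $C\sqrt{nL}\,\|h\|_\infty$.

There are at most $(2n)^k$ vectors with $k$ entries equal to $\pm k^{-1/2}$ and all others zero. For each of them, Gaussian concentration gives
\[
\Phi_\nu(h)\le C\big(\sqrt{\nu L}+\sqrt n\,L\big)
\]
except with probability $e^{-20kL}$. We take a union bound over these vectors, over $k$ and over $\nu$.

A real vector whose ordered moduli are $h_1^\downarrow\ge\dots\ge h_n^\downarrow\ge h^\downarrow_{n+1}=0$ is a nonnegative combination of these vectors, with total weight
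\[
\sum_k\sqrt k\,(h_k^\downarrow-h_{k+1}^\downarrow)\le\sum_k h_k^\downarrow/\sqrt k\le C\sqrt L\,\|h\| .
\]
Apply this to the real and imaginary parts of $h$, and square.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
We drop the index $i$ and compute in the manner of Kac and Rice \cite{AW}. The flow $t\mapsto(a^1(t),a^2(t))$ is unitary and preserves the Gaussian density $\varphi$. It crosses the hypersurface $\{P=0\}$ with normal speed $|P'|/\|\nabla P\|$, where $P'=2\sigma\xi$ and $\xi=\ell(e)$. In particular the crossing is transversal where $|\xi|\ge1$. Changing variables along the flow gives, for $F\ge0$,
\[
\E\sum_{t\text{ steep}}F(a^1(t),a^2(t))=|\Omega|\int_{\{P=0,\ |\xi|\ge1\}}F\;2\sigma|\xi|\;\frac{\varphi}{\|\nabla P\|},
\]
where the integral is with respect to surface measure.

Now $P$ is the difference of the exponential variables $|a^{s*}x_0|^2$. These are independent of the phases of $a^{s*}x_0$ and of $\Pi a^s$. So the measure $\varphi/\|\nabla P\|$ on $\{P=0\}$ is $\frac12$ times the law of
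\[
a^s=\varrho e^{\ii\vartheta_s}x_0+g^s,\qquad s=1,2.
\]
Here $\varrho^2$ is exponential with mean $\frac12$, the $\vartheta_s$ are uniform, the $g^s$ are standard complex Gaussian vectors in $x_0^\perp$, and all are independent. Write $\E_0$ for this law, and put $\chi=|\xi|\mathbf 1_{\{|\xi|\ge1\}}$. Since $\sigma|\Omega|=2\mu$,
\[
\E\sum_{t\text{ steep}}F=2\mu\,\E_0[\chi F].
\]

Under $\E_0$ we have $x_0^*Mx_0=0$ and $Mx_0=\varrho(e^{-\ii\vartheta_1}g^1-e^{-\ii\vartheta_2}g^2)$. Given $\varrho$, the vector $Mx_0$ has independent $\mathcal N(0,\varrho^2)$ real coordinates in $x_0^\perp$, and $\xi$ is its coordinate along $e$. Define $\Sigma h=2\E_0[\chi\,\ell(h)Mx_0]$. This operator acts as $2\E_0[\chi\xi^2]$ on $\mathbb Re$, and as $2\E_0[\chi\varrho^2]$ on the real orthogonal complement of $e$. Both numbers are positive absolute constants.

The remaining block $\chi\,\ell(h)\,\Pi M\Pi$ is odd under $(g^1,g^2)\mapsto(-g^1,-g^2)$, so it has mean zero. This proves the identity. Finally, $\E_0[\chi|a^{s*}v|^2]\le C\|v\|^2$ by the Cauchy--Schwarz inequality, which bounds $\E S_i$.
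\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:cert}]
We use two inequalities from \cite{T}, for independent Hermitian matrices $X_i$ of size at most $2n$ with $\|X_i\|\le\Lambda$. If $\|\sum\E X_i^2\|\le V$, the matrix Bernstein inequality gives
\[
\Big\|\sum(X_i-\E X_i)\Big\|\le C\big(\sqrt{VL}+\Lambda L\big)
\]
except with probability $(nr)^{-10}$. If $X_i\succeq0$ and $\sum\E X_i\succeq aI$, the matrix Chernoff inequality gives $\sum X_i\succeq\frac a2I$ except with probability $2ne^{-a/(8\Lambda)}$.

Each summand below depends on one pair of masks. We replace it by zero on an event of probability $O((nr)^{-20})$, which includes the event that the pair is not regular. With high probability this changes no summand. Every summand has norm at most $Cn(1+\|w_i^1\|^2+\|w_i^2\|^2)^2$, so by the Cauchy--Schwarz inequality its mean changes by $O(n^3(nr)^{-10})$. This is negligible compared with $\min(1,\mu)\ge1/r$, and we do not mention it again.

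We also use the following fact. If $X=\sum_k\epsilon_kv_kv_k^*$ with real $|\epsilon_k|\le1$, and $S=\sum_kv_kv_k^*$, then
\begin{equation}\label{eq:square}
\|X\|\le\|S\|,\qquad X^2\preceq\|S\|\,S .
\end{equation}
Indeed $X=\mathsf V\Diag(\epsilon)\mathsf V^*$, where $\mathsf V\mathsf V^*=S$.

Since $|Z_i|\le2n$ and $\E|Z_i|\le\mu$, the scalar Chernoff bound gives $|Z|\le2r\mu$ except with probability $e^{-cr\mu/n}$.

\noindent\textbf{Bounding $\sum_Z|\ell_{it}(h)|$ from below.} For a regular pair,
\begin{equation}\label{eq:ell}
\ell_{it}(h)^2\le CL\sum_s|a_i^s(t)^*h|^2 .
\end{equation}
So the real quadratic form $\sum_{t\in Z_i}\ell_{it}(h)^2$ on $x_0^\perp$ has norm at most $CnL^3$. By Lemma \ref{lem:mean} and the matrix Chernoff inequality, with high probability $\sum_Z\ell_{it}(h)^2\ge c_1r\mu$ for all unit vectors $h\perp x_0$.

By \eqref{eq:ell} and Lemma \ref{lem:sep}, every $T\subset Z$ satisfies $\sum_T\ell_{it}(h)^2\le C_1(|T|L^3+nL^4)$. Let $T$ be the set on which $\ell_{it}(h)^2>2C_1L^3$. Then $|T|\le nL$, so $T$ contributes at most $2C_1nL^4\le c_1r\mu/2$ to the sum of squares. Off $T$ we have $|\ell_{it}(h)|\ge\ell_{it}(h)^2/\sqrt{2C_1L^3}$. This proves part 1.

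\noindent\textbf{Bounding $\|\hat C-x_0x_0^*\|$.} As in \cite{M}, $\E[y_i(t)M_i(t)]=x_0x_0^*$. Indeed $\E|P_i(t)|=1$, and the vectors $\Pi a_i^s(t)$ are centered, identically distributed, and independent of the components along $x_0$. For a regular pair, Parseval's identity shows that $\sum_{t\in G}\sum_sa_i^s(t)a_i^s(t)^*$ has norm at most $CnL$. The mean of this matrix is $2mI$. By \eqref{eq:square}, both the norm and the second moment of $\frac1m\sum_{t\in G}y_i(t)M_i(t)$ are at most $CL\,\SRF$. Since $r_0\ge CL^2\,\SRF$, the matrix Bernstein inequality gives $\|\hat C-x_0x_0^*\|\le\frac1{16}$.

\noindent\textbf{One correction step.} Let $\mathcal B$ be a set of $b=\lfloor r/(5L)\rfloor$ pairs, and fix $f\perp x_0$. Put
\[
Y_{\mathcal B}(f)=\frac1{b\mu}\sum_{i\in\mathcal B}X_i,\qquad X_i=\sum_{t\in Z_i}\ell_{it}(\Sigma^{-1}f)M_i(t).
\]
By Lemma \ref{lem:mean}, the mean of $Y_{\mathcal B}(f)$ is $fx_0^*+x_0f^*$, which has norm $\|f\|$. By homogeneity take $\|f\|=1$. By \eqref{eq:sup}, outside an event of probability $O((nr)^{-20})$, pair $i$ is regular and $\sup_t|\ell_{it}(\Sigma^{-1}f)|\le CL$. After truncation, \eqref{eq:square} and Lemma \ref{lem:mean} give
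\[
\|X_i\|\le CnL^3,\qquad \E X_i^2\preceq CnL^4\,\E S_i\preceq CnL^4\mu I .
\]
The deviation of $Y_{\mathcal B}(f)$ from its mean is then at most $C\big(\sqrt{nL^5/(b\mu)}+nL^4/(b\mu)\big)$, which is small because $b\mu\ge CnL^5$. So for any fixed $f$, except with probability $O((nr)^{-10})$,
\begin{equation}\label{eq:step}
\|Y_{\mathcal B}(f)-fx_0^*-x_0f^*\|\le\tfrac12\|f\|,
\end{equation}
and the coefficients of $Y_{\mathcal B}(f)$ are at most $CL\|f\|/(b\mu)$ in absolute value.

\noindent\textbf{Assembling the certificate.} We use the golfing scheme of Gross \cite{G}. Choose $\lceil L\rceil$ disjoint sets $\mathcal B_k$ of $b$ pairs among those not used in $\hat C$. Define
\[
W_0=\hat C,\qquad f_k=\Pi W_kx_0,\qquad W_{k+1}=W_k-Y_{\mathcal B_{k+1}}(f_k).
\]
The vector $f_k$ is independent of the masks in $\mathcal B_{k+1}$, so with high probability \eqref{eq:step} holds at every step. It gives $\|f_{k+1}\|\le\frac12\|f_k\|$ and $\|W_{k+1}-W_k\|\le\frac32\|f_k\|$. Since $\|f_0\|\le\frac1{16}$, the last matrix $W$ satisfies $\|\Pi Wx_0\|\le2^{-L}$ and $\|W-x_0x_0^*\|\le\frac1{16}+\frac3{16}$. The coefficients of $Y=\hat C-W$ are at most $CL/(b\mu)\le CL^2/(r\mu)$ in absolute value. This proves part 2.
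\end{proof}

\begin{thebibliography}{GKK17}
\setlength{\itemsep}{0pt}
\bibitem[AW09]{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem[BB08]{BB} P. Boufounos and R. Baraniuk. Reconstructing sparse signals from their zero crossings. \emph{ICASSP}, 2008.
\bibitem[BCE06]{BCE} R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
\bibitem[CF23]{CF} P. Chen and A. Fannjiang. Noise-robust one-bit diffraction tomography and optimal dose fractionation. arXiv:2310.05571.
\bibitem[CLO84]{CLO} S. Curtis, J. Lim and A. Oppenheim. Signal reconstruction from one bit of Fourier transform phase. \emph{ICASSP}, 1984.
\bibitem[CLS15]{CLS} E. Cand\`es, X. Li and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 39, 2015.
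\bibitem[CY24]{CY} J. Chen and M. Yuan. One-bit phase retrieval: optimal rates and efficient algorithms. arXiv:2405.04733.
\bibitem[DB22]{DB} D. Domel-White and B. Bodmann. Phase retrieval by binary questions: which complementary subspace is closer? \emph{Constr. Approx.} 56, 2022.
\bibitem[Fan12]{F} A. Fannjiang. Absolute uniqueness of phase retrieval with random illumination. \emph{Inverse Problems} 28, 075008, 2012.
\bibitem[GKK17]{GKK} D. Gross, F. Krahmer and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.
\bibitem[Gro11]{G} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem[HL26]{HL} G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450.
\bibitem[Log77]{L} B. Logan. Information in the zero crossings of bandpass signals. \emph{Bell System Tech. J.} 56, 1977.
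\bibitem[MR13]{MR} Y. Mroueh and L. Rosasco. Quantization and greed are good: one bit phase retrieval, robustness and greedy refinements. arXiv:1312.1830.
\bibitem[Mro14]{M} Y. Mroueh. Robust phase retrieval and super-resolution from one bit coded diffraction patterns. arXiv:1402.2255.
\bibitem[MV73]{MV} H. Montgomery and R. Vaughan. The large sieve. \emph{Mathematika} 20, 1973.
\bibitem[Tro12]{T} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}
\end{document}
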